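# *NestRank*: A Near-Linear-Time Diversified Ranking with Expected Ratio $1-\frac1{2w}-\varepsilon$ at Every Budget, for $w\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A *diversified ranking* should be good wherever its reader stops. He, Tong, Mei and Szymanski proposed an objective for this task that accepts any non-negative relevance function and any non-negative, symmetric similarity function. For a regularization parameter $w\ge2$, every prefix of their greedy ranking is within a factor $1-1/\mathrm e$ of the best set of its size. Under the same assumptions, we construct one randomized ranking in which *every* prefix has expected ratio at least $1-\frac1{2w}-\varepsilon\ge\frac34-\varepsilon$. For fixed $\varepsilon>0$, the whole ranking takes $O(m+n\log n)$ arithmetic operations, for $n$ examples and $m$ non-zero similarities. The guarantee holds against the natural linear programming relaxation, and against this benchmark the constant is the best possible. We also show that no ranking, whatever its computational cost, can guarantee more than $1-\frac5{28w}$ at every budget.

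## 1 Introduction

A search engine or a recommender rarely knows how many results will be read. It returns one ordered list, and each user consumes a prefix. Hence the top $k$ examples should be both *relevant* and *diverse* for every $k$. The GenDeR algorithm of He, Tong, Mei and Szymanski [11] meets this requirement. Its choices do not depend on $k$, so its $(1-1/\mathrm e)$ guarantee [11, Lemma 3.1] applies to all the prefixes of one list.

Better ratios are known if something is given up. If $k$ is fixed in advance, convex programming applies. For $w=2$ the objective is that of Max $k$-Vertex Cover, where linear programming gives $3/4$ [1] and semidefinite programming gives $0.92$ [14, 18]. However, the sets found for different budgets need not be nested. If efficiency is not required, the deterministic ordering of Bienkowski et al. [5] has ratio $1/1.373\approx0.728$ for every monotone submodular function. For an efficiently computed ranking, the best published bound that we know is still that of the greedy algorithm. With the curvature analysis of [6], it equals $\frac w2(1-\mathrm e^{-2/w})$, which is about $0.632$ at $w=2$.

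In this paper, we show that the linear programming ratio is attainable at all budgets by one random ranking, without solving a linear program.

**Main result (Theorem 3.3).** *Let the relevance scores be non-negative, the similarities be symmetric and non-negative, $w\ge2$, and $0<\varepsilon\le1/2$. In $O((m+n)\varepsilon^{-1}\log(1/\varepsilon)+n\log n)$ arithmetic operations, NestRank returns a random ranking whose prefixes $\mathcal T_k$ satisfy*
$$\mathbb E\,\mathrm g(\mathcal T_k)\ge\Big(1-\frac1{2w}-\varepsilon\Big)\max_{|\mathcal T|=k}\mathrm g(\mathcal T)\qquad\text{for every }k=1,\dots,n,$$
*where $\mathrm g$ is the objective of [11].*

The constant $1-\frac1{2w}$ exceeds both of the above bounds for rankings, for every $w\ge2$. Moreover, with probability at least $1-\delta$, a single run is good for all $k\ge k_0(\varepsilon,\delta)$ simultaneously, at a further loss of $\varepsilon$ (Corollary 3.4).

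The proof has two ingredients. First, we prove an inequality for ordering the examples by independent random thresholds. It has no error term in $k$, so it also covers the shortest prefixes. Then, we generate the required nested fractional solutions by a monotone matrix scaling process.

Section 2 sets up the problem, bounds what any ranking can achieve, and proves the rounding inequality. Section 3 describes and analyzes the algorithm. Section 4 compares it with GenDeR on worst-case instances. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 The Optimization Formulation

We first rewrite the objective on a graph. We then study the hardness of serving all budgets with one list, and the property that our algorithm exploits.

### 2.1 Notation

The examples are $1,\dots,n$. The relevance vector $\boldsymbol r$ is non-negative. The similarity matrix $\boldsymbol S$ is symmetric and non-negative, and is given by its $m$ non-zero entries. Let $\boldsymbol q=\boldsymbol S\boldsymbol r$. A *ranking* is a permutation of the examples, and $\mathcal T_k$ is the set of its first $k$ entries. We write $z_+=\max\{z,0\}$, and $\mathbf 1[\cdot]$ for an indicator. Throughout, $w\ge2$.

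### 2.2 Objective Function

The goodness function of [11] is
$$\mathrm g(\mathcal T)=w\sum_{i\in\mathcal T}\boldsymbol q_i\boldsymbol r_i-\sum_{i,j\in\mathcal T}\boldsymbol r_i\boldsymbol S_{i,j}\boldsymbol r_j.\tag{1}$$

Form a graph on the examples and an extra node $0$, which is never selected. For distinct examples $i,j$, the edge $\{i,j\}$ has weight $\omega_{ij}=\boldsymbol r_i\boldsymbol S_{i,j}\boldsymbol r_j$. The edge $\{i,0\}$ has weight $\omega_{i0}=(1-1/w)\boldsymbol S_{i,i}\boldsymbol r_i^2$. Let $d_i$ be the weighted degree of $i$, and put
$$c=2/w\in(0,1],\qquad h(z)=z-c(z-1)_+\quad(0\le z\le2).$$
Comparing the contributions of each pair and each diagonal entry gives
$$\mathrm g(\mathcal T)=w\,\mathrm f(\mathcal T),\qquad \mathrm f(\mathcal T)=\sum_e\omega_e\,h(|e\cap\mathcal T|).\tag{2}$$

The function $h$ is concave and non-decreasing, and $h(z)\ge z/2$. Thus $\mathrm f$ is monotone and submodular, and every marginal value of example $i$ lies in $[(1-c)d_i,d_i]$. Our two benchmarks are
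$$\mathrm{OPT}_k=\max_{|\mathcal T|=k}\mathrm f(\mathcal T)\ \le\ \mathrm{LP}_k=\max\Big\{\sum_{\{u,v\}}\omega_{uv}h(y_u+y_v):\ \boldsymbol y\in[0,1]^n,\ \sum_iy_i=k\Big\},$$
where $y_0=0$. For $c=1$, the second is the relaxation of [1].

### 2.3 The Hardness of Serving All Budgets

Different budgets can conflict, even when computation is free.

**Theorem 2.1.** *For every $w\ge2$, there is an instance with four examples on which every random ranking has $\mathbb E\,\mathrm f(\mathcal T_k)\le(1-\frac5{28w})\mathrm{OPT}_k$ for $k=1$ or for $k=3$.*

*Proof.* Let $D=1+c/4$. Join each of the examples $1,2,3$ to example $4$ with weight $D/3$, and to node $0$ with weight $1-D/3$. These weights are realized by $\boldsymbol r=\boldsymbol 1$ and a suitable $\boldsymbol S$.

Example $4$ alone has value $D$, and the other singletons have value $1$. The triple $\{1,2,3\}$ has value $3$, and every other triple has value $D+2-2cD/3=3-c(5+2c)/12$.

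Suppose that example $4$ comes first with probability $\lambda$. The relative loss is $(1-\lambda)c/(4+c)$ at $k=1$, and at least $\lambda c(5+2c)/36$ at $k=3$. The larger loss $\ell$ therefore satisfies
$$1\le\frac\ell c\Big(4+c+\frac{36}{5+2c}\Big)\le\frac{56\,\ell}{5c},$$
since the bracket decreases on $[0,1]$. Hence $\ell\ge5/(28w)$. $\square$

At $w=2$ this bound is below $0.911$. So no ranking attains the fixed-budget ratio $0.92$ of [14] at all budgets.

### 2.4 Rounding Property of $\mathrm g(\mathcal T)$

In this subsection, $c$ may be any number in $(0,1]$. A *schedule* is a family of continuous, piecewise smooth, non-decreasing functions $x_i:[0,H]\to[0,1]$, for $1\le i\le n$, with $x_i(0)=0$ and $x_i(H)=1$. Set $x_0\equiv0$ and
$$a_i(t)=\sqrt{1-c\,x_i(t)}.$$

Draw independent uniform thresholds $U_i\in(0,1)$. Example $i$ *arrives* when $x_i$ first reaches $U_i$, and node $0$ never arrives. Thus $x_i$ is the distribution function of the arrival time of $i$. Almost surely the arrival times are distinct. Denote them in increasing order by $\tau_1<\dots<\tau_n$, and rank the examples by arrival.

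Fix $1\le k<n$ and a time $t^*$ with $\sum_ix_i(t^*)=k$. The *reference time* is
$$\rho=\operatorname{median}\{\tau_k,\ t^*,\ \tau_{k+1}\}\in[\tau_k,\tau_{k+1}].$$
It is used only in the analysis.

For an edge $e=\{u,v\}$, define the following functions of time:
$$s=x_u+x_v,\qquad \pi_0=(1-x_u)(1-x_v),\qquad\pi_2=x_ux_v,\qquad\psi=\frac{1-a_ua_v}{c},\qquad\gamma=\frac{(1-s)_+}{1+s}.$$
The function $\psi$ is non-decreasing, with $\psi(0)=0$. We have $a_ua_v\le(a_u^2+a_v^2)/2=1-cs/2$. Since $a_i^2=(1-c)+c(1-x_i)$, the Cauchy–Schwarz inequality gives $a_ua_v\ge1-c+c\sqrt{\pi_0}$. Consequently,
$$0\le\psi\le1,\qquad s\le2\psi,\qquad\pi_2\le\psi^2,\qquad\pi_0\le(1-\psi)^2.\tag{3}$$

We need two lemmas. The first is a variant of Darroch's rule for the mode [7], which we prove by Hoeffding's extremal argument [12].

**Lemma 2.2. Adjacent Probabilities.** *Let $N$ be a sum of independent Bernoulli variables, $j$ an integer, and $\lambda\in[0,1]$.*

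> *(a) If $\mathbb EN\ge j+\lambda$, then $\Pr[N=j+1]\ge\lambda\Pr[N=j]$.*
>
> *(b) If $\mathbb EN\le j-\lambda$, then $\Pr[N=j-1]\ge\lambda\Pr[N=j]$.*

*Proof.* Part (b) follows from (a) by complementing all the variables. For (a), assume $\lambda>0$. Fix the mean and the number of variables, and minimize $\Pr[N=j+1]-\lambda\Pr[N=j]$ over the success probabilities. Choose a minimizer with as many probabilities in $\{0,1\}$ as possible.

Suppose that two probabilities in $(0,1)$ differ. With their sum fixed, the minimized quantity is affine in their product. The product can move in both directions, so this affine function is constant. We can then push one of the two probabilities to $0$ or $1$, a contradiction.

Hence $N=b+\mathrm{Bin}(n',x)$ for integers $b,n'\ge0$ and some $x\in(0,1)$. Let $i=j-b$. If $i<0$, then $\Pr[N=j]=0$. Otherwise $n'x\ge i+\lambda$, so $i<n'$ and
$$\frac{\Pr[N=j+1]}{\Pr[N=j]}=\frac{(n'-i)x}{(i+1)(1-x)}\ge\frac{i(1-x)+\lambda}{(i+1)(1-x)}\ge\frac{i+\lambda}{i+1}\ge\lambda.\qquad\square$$

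The second lemma controls an error that arises when $x_u\ne x_v$. For $\psi\in[0,1]$ and $\gamma\ge0$, define
$$\kappa(\psi,\gamma)=\begin{cases}\psi\,[\gamma(1-\psi)-(1-2\psi)],&\psi\le1/2,\\[2pt](1-\psi)\,[\gamma\psi-(2\psi-1)]_+,&\psi>1/2.\end{cases}$$

**Lemma 2.3. Unequal Endpoints.** *Let $G=(1-\psi)(\psi^2-\pi_2)\ge0$. For all times $\sigma\le\sigma'$,*
$$\int_\sigma^{\sigma'}\kappa(\psi(t),\gamma(t))\,d\psi(t)\le G(\sigma).$$

*Proof.* Put $\psi_1=\psi(\sigma)$ and $\delta=\psi_1^2-\pi_2(\sigma)\ge0$. At any time after $\sigma$, Equation (3) and the monotonicity of $\pi_2$ give
$$1-s=\pi_0-\pi_2\le(1-\psi)^2-\psi_1^2+\delta,\qquad s\ge1-\pi_0\ge\psi.$$
Therefore $\gamma\le\gamma_0(\psi)+\delta$, where
$$\gamma_0(\psi)=\frac{((1-\psi)^2-\psi_1^2)_+}{1+\psi}.$$
The function $\kappa$ is non-decreasing and $1$-Lipschitz in $\gamma$. So the term $\delta$ contributes at most $(1-\psi_1)\delta=G(\sigma)$ to the integral. Writing $\kappa_0(\psi)=\kappa(\psi,\gamma_0(\psi))$, it remains to prove
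$$\int_{\psi_1}^{\psi_2}\kappa_0(\psi)\,d\psi\le0\qquad\text{for all }\psi_2\in[\psi_1,1].\tag{4}$$

If $\psi_1\ge1/2$, the integrand is zero. Otherwise let $b=1/4-\psi_1^2$, so that $0<b\le\min\{1/4,\,1/2-\psi_1\}$. Write $\xi=|\psi-1/2|$.

For $\psi_1\le\psi\le1/2$ we have $\psi^2-\psi_1^2\le4b\psi^2$ and $\psi(1-\psi)\le1/4$. Hence
$$\kappa_0(\psi)=\frac{\psi}{1+\psi}\Big[(\psi^2-\psi_1^2)(1-\psi)-2\psi(1-2\psi)\Big]\le\frac{\psi^2}{1+\psi}\,(b-4\xi).$$
For $\psi>1/2$ we have $\gamma_0(\psi)\psi\le b/2$, and so $\kappa_0(\psi)\le(b-4\xi)_+/4$.

In particular $\kappa_0\le0$ on $[\psi_1,\frac12-\frac b4]$, which settles the case $\psi_2\le\frac12-\frac b4$. For larger $\psi_2$, we bound three contributions.

- On $[\frac12-b,\frac12-\frac b4]\subseteq[\psi_1,\psi_2]$, we have $\frac{\psi^2}{1+\psi}\ge\frac1{20}$. The contribution is at most $-\frac1{20}\cdot\frac{9b^2}8$.
- On $[\frac12-\frac b4,\frac12]$, we have $\frac{\psi^2}{1+\psi}\le\frac16$. The contribution is at most $\frac16\cdot\frac{b^2}8$.
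- On $[\frac12,1]$, the contribution is at most $\frac14\cdot\frac{b^2}8$.

Since $\frac16+\frac14<\frac9{20}$, Equation (4) follows. $\square$

We can now compare the value of an edge in $\mathcal T_k$ with its value in any fractional solution.

**Theorem 2.4. Rounding Property.** *Take any schedule, any $1\le k<n$ and any edge $e=\{u,v\}$, and let $J=|e\cap\mathcal T_k|$. For every $z\in[0,2]$,*
$$\mathbb E\big[h(J)+(z-J)\,a_u(\rho)a_v(\rho)\big]\ge\Big(1-\frac c4\Big)h(z).\tag{5}$$

*Proof.* We will establish two inequalities:

> (P1) $\ \mathbb E[J\psi(\rho)]\ge\Pr[J=2]$;
>
> (P2) $\ \Lambda:=\mathbb E\big[\psi(\rho)\mathbf 1[J=0]+(1-\psi(\rho))\mathbf 1[J=2]\big]\le1/4$.

These suffice. Both sides of (5) are affine in $z$ on $[0,1]$ and on $[1,2]$, so we only need to check $z=0,1,2$. Substitute $a_ua_v=1-c\psi$. At $z=0$, the left side is $c(\mathbb E[J\psi(\rho)]-\Pr[J=2])\ge0$. At $z=1$, it is $1-c\Lambda\ge1-c/4$. At $z=2$, it is larger than at $z=1$ by at least $1-c$, so it is at least $2-c-c/4\ge(1-c/4)(2-c)$.

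Let $N(t)$ count all the arrivals by time $t$, and let $N_e(t)$ count those outside $e$. Let $\sigma_1$ and $\sigma_2$ be the first times at which $N_e\ge k-1$ and $N_e\ge k$, respectively, with $\sigma_2=H$ if the latter never happens. These times are independent of the arrivals of $u$ and $v$. Almost surely:

- $J=2$ exactly when both endpoints arrive before $\sigma_1$, and then $\tau_{k+1}=\sigma_1$.
- $J=0$ exactly when neither endpoint arrives before $\sigma_2$, and then $\tau_k=\sigma_2$.

We first prove (P1). An endpoint that arrives before $\sigma_1$ belongs to $\mathcal T_k$, and its arrival time is at most $\rho$. By (3),
$$\mathbb E[J\psi(\rho)]\ge\mathbb E\int_0^{\sigma_1}\psi\,ds\ge\mathbb E\,\frac{s(\sigma_1)^2}4\ge\mathbb E\,\pi_2(\sigma_1)=\Pr[J=2].$$

Next, we prove (P2). Write $P_j=\Pr[N_e(t)=j]$, and define $P_{\le j}$ and $P_{\ge j}$ likewise. By the definition of $\rho$,
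$$\psi(\rho)=\psi(\tau_k)+\int_0^{t^*}\mathbf 1[N(t)=k]\,d\psi=\psi(\tau_{k+1})-\int_{t^*}^H\mathbf 1[N(t)=k]\,d\psi.$$
We use the first form when $J=0$ and the second when $J=2$. If $N(t)=k$, then $\mathcal T_k$ is the set of arrivals by time $t$. Hence
$$\Lambda=\mathbb E[(\psi\pi_0)(\sigma_2)]+\mathbb E[((1-\psi)\pi_2)(\sigma_1)]+\int_0^{t^*}\pi_0P_k\,d\psi+\int_{t^*}^H\pi_2P_{k-2}\,d\psi.$$
Let $R=(1-\psi)^2P_k$ for $t<t^*$, and $R=\psi^2P_{k-2}$ for $t\ge t^*$. By (3),
$$\Lambda\le\mathbb E[(\psi(1-\psi)^2)(\sigma_2)]+\mathbb E[(\psi^2(1-\psi))(\sigma_1)]-\mathbb EG(\sigma_1)+\int_0^HR\,d\psi.$$

For a polynomial $F$ with $F(0)=0$ and a random time $\sigma\in[0,H]$, we have $\mathbb EF(\psi(\sigma))=\int_0^HF'(\psi)\Pr[\sigma>t]\,d\psi$. For $t<H$, we have $\Pr[\sigma_1>t]=P_{\le k-2}$ and $\Pr[\sigma_2>t]=P_{\le k-1}$. Also, $\int_0^H(1-2\psi)_+\,d\psi\le1/4$. It follows that
$$\Lambda\le\frac14+\int_0^HI\,d\psi-\mathbb EG(\sigma_1),\tag{6}$$
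where $I=(1-2\psi)P_{\le k-2}+(1-\psi)(1-3\psi)P_{k-1}+R-(1-2\psi)_+$. Equivalently,
$$I=\begin{cases}R-\psi(2-3\psi)P_{k-1}-(1-2\psi)P_{\ge k},&\psi\le1/2,\\[2pt]R-(1-\psi)(3\psi-1)P_{k-1}-(2\psi-1)P_{\le k-2},&\psi>1/2.\end{cases}$$

*Case $t\ge t^*$.* Here $\mathbb EN_e(t)\ge k-s\ge k-2\psi$. Lemma 2.2(a) gives $P_{k-1}\ge\min\{1,2-2\psi\}P_{k-2}$. If $\psi\le1/2$, then
$$I\le\big(\psi^2-\psi(2-3\psi)\big)P_{k-1}\le0.$$
If $\psi>1/2$, then
$$I\le(1-\psi)^2P_{k-2}-(1-\psi)(3\psi-1)P_{k-1}\le(1-\psi)^2(3-6\psi)P_{k-2}\le0.$$

*Case $t<t^*$.* Here $\mathbb EN_e(t)\le k-s$. Lemma 2.2(b) gives $P_{k-1}\ge\min\{1,s\}P_k$, that is,
$$P_k-P_{k-1}\le\gamma\,(P_k+P_{k-1}).$$
If $\psi\le1/2$, then, using $\kappa(\psi,\gamma)\ge-(1-2\psi)$,
$$I=\psi(1-\psi)(P_k-P_{k-1})-\psi(1-2\psi)(P_k+P_{k-1})-(1-2\psi)P_{\ge k+1}\le\kappa(\psi,\gamma)P_{\ge k-1}.$$
If $\psi>1/2$, then, using $\kappa(\psi,\gamma)\ge0$,
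$$I\le\psi(1-\psi)(P_k-P_{k-1})-(1-\psi)(2\psi-1)(P_k+P_{k-1})\le\kappa(\psi,\gamma)P_{\ge k-1}.$$

Finally, $P_{\ge k-1}=\Pr[\sigma_1\le t]$. The two cases and Lemma 2.3 yield
$$\int_0^HI\,d\psi\le\mathbb E\int_{\min\{\sigma_1,t^*\}}^{t^*}\kappa(\psi,\gamma)\,d\psi\le\mathbb EG(\sigma_1).$$
Together with (6), this proves (P2). $\square$

## 3 The Optimization Algorithm

When (5) is summed over the edges, its correction terms collect into the *loads*
$$L_i=a_i\sum_{j\ne i}\omega_{ij}a_j\qquad(1\le i\le n),$$
where the sum includes $j=0$. The correction costs nothing if the selected examples have the largest loads. We now build a schedule for which this is nearly true at all times.

### 3.1 Algorithm Description

Alg. 1 maintains a falling price $p$ and a multiplier $a_i$ for each example. In each round, the examples whose load exceeds the price lower their multipliers at the same rate as the price (Steps 6–8). The score of an example is the price at which its multiplier crosses a random threshold. We call an example *open* while $a_i>a_{\min}$. The budget $k$ is not an input.

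---

**Algorithm 1** NestRank

**Input:** $\boldsymbol S$, $\boldsymbol r$, the weight $w\ge2$, and the accuracy $\varepsilon\in(0,1/2]$.

**Output:** A ranking of all the examples.

1. Build the graph of Section 2.2, and set aside the examples of degree zero.
2. Set $\eta=\varepsilon/5$, $\ \hat c=\min\{2/w,\,1-\eta\}$, $\ a_{\min}=\sqrt{1-\hat c}$, $\ a_0=1$, and $p=\max_id_i$.
3. For each remaining example $i$, set $a_i=1$ and $\theta_i=\sqrt{1-\hat cU_i}$, with independent uniform $U_i\in(0,1)$.
4. **while** some remaining example is open **do**
5. &emsp;Set $p\leftarrow\min\{p,\ \max\{d_i:i\text{ open}\}\}$.
6. &emsp;Compute $L_i$ for each open $i$ with $d_i\ge p$. Let $\mathcal M$ consist of those with $L_i>p$.
7. &emsp;For each $i\in\mathcal M$, let $a_i'=\max\{a_{\min},\mathrm e^{-\eta}a_i\}$. If $a_i'\le\theta_i<a_i$, set $\mathrm{score}_i=p\,\theta_i/a_i$. Then set $a_i\leftarrow a_i'$.
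8. &emsp;Set $p\leftarrow\mathrm e^{-\eta}p$.
9. **end while**
10. Return the examples by decreasing score, followed by those of degree zero.

---

### 3.2 Algorithm Analysis

View each round as a time interval of length $\eta$. During it, $p$ and the multipliers in $\mathcal M$ decay exponentially at rate $1$, and a multiplier stops on reaching $a_{\min}$. Put $x_i=(1-a_i^2)/\hat c$. These functions do not depend on the thresholds. The score of $i$ is the price when $x_i$ reaches $U_i$. As the price is strictly decreasing, Step 10 sorts the examples by arrival. Since $L_i\le d_i$, the set $\mathcal M$ contains *all* the open examples with $L_i>p$ at the start of the round.

**Lemma 3.1. Load Invariants.** *At all times, for every example $i$ of positive degree:*

> *(I1) if $x_i<1$, then $L_i\le\mathrm e^{\eta}p$;*
>
> *(I2) if $x_i>0$, then $L_i\ge\mathrm e^{-\eta}p$.*

*Proof.* Both statements hold initially. If Step 5 changes $p$, it raises every ratio $L_i/p$ and leaves $L_i\le d_i\le p$ for each open $i$. So it preserves both.

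Within a round, each $a_j$ is non-increasing and each $a_j/p$ is non-decreasing. Write
$$\frac{L_i}p=\frac{a_i}p\sum_j\omega_{ij}a_j=a_i\sum_j\omega_{ij}\frac{a_j}p.$$
By the first form, the ratio does not increase while $a_i$ moves. By the second, it does not decrease while $a_i$ rests. The two forms also show that it changes by a factor of at most $\mathrm e^\eta$, in either direction, during a round.

If $i\in\mathcal M$, the ratio starts above $1$, which gives (I2). The multiplier moves for as long as $i$ is open, which preserves (I1). If $i\notin\mathcal M$, the multiplier rests, which preserves (I2). If in addition $i$ is open, the ratio starts at or below $1$, which gives (I1). $\square$

For the running time, arithmetic on real numbers, square roots and uniform draws have unit cost. The constant $\mathrm e^{-\eta}$ is computed once.

**Lemma 3.2. Complexity of NestRank.** *Alg. 1 terminates after $O((m+n)\varepsilon^{-1}\log(1/\varepsilon)+n\log n)$ operations, and uses $O(m+n)$ space.*

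*Proof.* Every multiplier is at least $a_{\min}$, so $L_i\ge(1-\hat c)d_i\ge\eta d_i$. Whenever Step 6 examines $i$, (I1) therefore gives
$$\mathrm e^{-\eta}\eta\,d_i\le p\le d_i.$$
The price falls by a factor of at least $\mathrm e^\eta$ in each round. Hence $i$ is examined at most $2+\eta^{-1}\ln(1/\eta)$ times. Every round examines some example, so the loop terminates.

Sort the examples by degree once, and keep a list of the open examples with $d_i\ge p$. A round then costs time proportional to the number of examined examples and their incident edges of positive weight. Summing over the rounds and adding the two sorts gives the time bound. Only the graph and $O(1)$ numbers per example are stored. $\square$

In particular, the functions $x_i$ form a schedule. We now prove the main result.

**Theorem 3.3. Near-Optimality of NestRank.** *Let $\boldsymbol r$ be non-negative, $\boldsymbol S$ symmetric and non-negative, $w\ge2$, and $0<\varepsilon\le1/2$. The ranking returned by Alg. 1 satisfies, for every $k=1,\dots,n$,*
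$$\mathbb E\,\mathrm g(\mathcal T_k)\ \ge\ \Big(1-\frac1{2w}-\varepsilon\Big)\,w\,\mathrm{LP}_k\ \ge\ \Big(1-\frac1{2w}-\varepsilon\Big)\max_{|\mathcal T|=k}\mathrm g(\mathcal T).$$

*Proof.* Let $n'$ be the number of examples of positive degree. If $k\ge n'$, then $\mathcal T_k$ contains them all, and $\mathrm f(\mathcal T_k)=\mathrm{LP}_k$. If $k<n'$, a fractional solution can move all its mass to these examples without losing value. So we may assume that all degrees are positive and $k<n$.

Let $\boldsymbol y$ attain $\mathrm{LP}_k$. Define $\hat h$ and $\hat{\mathrm f}$ with $\hat c$ in place of $c$. Since $\hat c\le c$, we have $\hat h\ge h$. Apply Theorem 2.4, with parameter $\hat c$ and $z=y_u+y_v$, to each edge $\{u,v\}$. Summing with the weights $\omega_{uv}$ gives
$$\mathbb E\big[\hat{\mathrm f}(\mathcal T_k)+Z\big]\ge\Big(1-\frac c4\Big)\mathrm{LP}_k,\qquad Z=\sum_{i\notin\mathcal T_k}y_iL_i(\rho)-\sum_{i\in\mathcal T_k}(1-y_i)L_i(\rho).\tag{7}$$

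Recall that $\tau_k\le\rho\le\tau_{k+1}$. Each $i\in\mathcal T_k$ has $x_i(\rho)\ge U_i>0$, and each $i\notin\mathcal T_k$ has $x_i(\rho)\le U_i<1$. Moreover, $|\mathcal T_k|=\sum_iy_i$ implies
$$\mu:=\sum_{i\notin\mathcal T_k}y_i=\sum_{i\in\mathcal T_k}(1-y_i).$$
By Lemma 3.1,
$$\sum_{i\in\mathcal T_k}(1-y_i)L_i(\rho)\ge\mathrm e^{-\eta}p(\rho)\,\mu\ge\mathrm e^{-2\eta}\sum_{i\notin\mathcal T_k}y_iL_i(\rho).$$
Using $L_i\le d_i$ and $h(z)\ge z/2$, we obtain
$$Z\le2\eta\sum_iy_id_i\le4\eta\,\mathrm{LP}_k.$$

Finally, $h$ and $\hat h$ agree at $0$ and $1$, and $h(2)\ge\hat h(2)-\eta\ge(1-\eta)\hat h(2)$. Thus $\mathrm f\ge(1-\eta)\hat{\mathrm f}$, and (7) yields
$$\mathbb E\,\mathrm f(\mathcal T_k)\ge(1-\eta)\Big(1-\frac c4-4\eta\Big)\mathrm{LP}_k\ge\Big(1-\frac1{2w}-\varepsilon\Big)\mathrm{LP}_k.$$
Multiplying by $w$ completes the proof. $\square$

For long prefixes, the expectation can be removed.

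**Corollary 3.4. Guarantee for a Single Run.** *Under the assumptions of Theorem 3.3, let $0<\delta<1$ and $k_0=\lceil32/(\delta\eta^5)\rceil$, where $\eta=\varepsilon/5$. With probability at least $1-\delta$,*
$$\mathrm f(\mathcal T_k)\ge\Big(1-\frac1{2w}-2\varepsilon\Big)\mathrm{OPT}_k\qquad\text{simultaneously for all }k_0\le k\le n.$$

*Proof.* As before, assume that all degrees are positive. Fix $k$, let $D$ be the $k$-th largest degree, and put $\Delta=2D/\eta$. The $k$ examples of largest degree show that $\mathrm{OPT}_k\ge kD/2$.

While an example with $d_i>\Delta$ is open, (I1) gives $p\ge\mathrm e^{-\eta}\eta d_i>D$. Hence no example of degree at most $D$ has yet moved. Fewer than $k$ examples have degree above $D$, so every example of degree above $\Delta$ always lies in $\mathcal T_k$.

Now resample one threshold $U_i$, and call the new prefix $\mathcal T_k^{(i)}$. It differs from $\mathcal T_k$ by at most one exchange, and only if $i$ lies in one of the two sets. Both exchanged examples have degree at most $\Delta$, so the value changes by at most $\Delta$. The Efron–Stein inequality [9] gives
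$$\operatorname{Var}\mathrm f(\mathcal T_k)\le\frac12\sum_i\mathbb E\big(\mathrm f(\mathcal T_k)-\mathrm f(\mathcal T_k^{(i)})\big)^2\le k\Delta^2\le\frac{16\,\mathrm{OPT}_k^2}{\eta^2k}.$$
By Chebyshev's inequality, $\mathrm f(\mathcal T_k)$ falls more than $\eta\,\mathrm{OPT}_k$ below its mean with probability at most $16/(\eta^4k)$.

Apply this to the budgets $k_0,k_1,\dots$ that are at most $n$, where $k_{j+1}=\lceil(1+\eta)k_j\rceil$. The failure probabilities sum to at most $32/(\eta^5k_0)\le\delta$. For $k_j\le k<k_{j+1}$, monotonicity gives $\mathrm f(\mathcal T_k)\ge\mathrm f(\mathcal T_{k_j})$. Submodularity gives $\mathrm{OPT}_k\le(k/k_j)\mathrm{OPT}_{k_j}\le(1+\eta)\mathrm{OPT}_{k_j}$. So if no failure occurs, the ratio at $k$ is at least $1-\frac1{2w}-\varepsilon-2\eta$. $\square$

## 4 Results on Worst-Case Instances

We compare the two algorithms analytically, and report no experiments. The instances below show that the gain over GenDeR cannot come from a better analysis of GenDeR, and that our own analysis is tight up to $\varepsilon$.

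### 4.1 Instances for GenDeR

We use the standard tight construction for the greedy algorithm (cf. [6]). Take examples $u_1,\dots,u_k,o_1,\dots,o_k$. Join $u_i$ to every $o_j$ with weight $(1-c/k)^{i-1}/k$. The weights at $o_j$ sum to $(1-(1-c/k)^k)/c\le1$. Add an edge to node $0$ that brings its degree to $1$. Then $\mathrm{OPT}_k\ge k$.

After $u_1,\dots,u_{i-1}$ are chosen, the largest marginal value is $(1-c/k)^{i-1}$, shared by $u_i$ and all the $o_j$. If ties favor $u_i$, GenDeR obtains the value $k(1-(1-c/k)^k)/c$. Letting $k\to\infty$ shows that its guarantee $(1-\mathrm e^{-c})/c$ is tight. Note that
$$\frac{1-\mathrm e^{-c}}c\le1-\frac c2+\frac{c^2}6<1-\frac c4\qquad(0<c\le1).$$

| Worst-case ratio over all budgets | $w=2$ | $w=4$ | $w=10$ |
|---|---|---|---|
| GenDeR, as stated in [11] | 0.632 | 0.632 | 0.632 |
| GenDeR, tight analysis [6] | 0.632 | 0.787 | 0.906 |
| **NestRank, in expectation, as $\varepsilon\to0$** | **0.750** | **0.875** | **0.950** |
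| Upper bound for any ranking (Theorem 2.1) | 0.911 | 0.956 | 0.983 |

### 4.2 Instances for NestRank

On the unweighted complete graph with $2k$ examples, the point $y_i=1/2$ gives $\mathrm{LP}_k=k(2k-1)$. Every set of size $k$ has value
$$\Big(1-\frac{c(k-1)}{2(2k-1)}\Big)\mathrm{LP}_k,$$
and this factor tends to $1-\frac1{2w}$. So no algorithm can guarantee a larger constant against $\mathrm{LP}_k$, even when it knows $k$.

On the complete bipartite graph with $k$ examples on each side, $\mathrm{OPT}_k=k^2$. By symmetry, NestRank returns a uniformly random ranking. Its expected ratio to $\mathrm{OPT}_k$ is again $1-\frac{c(k-1)}{2(2k-1)}$.

## 5 Related Work

The objective is due to He et al. [11], whose guarantee rests on the greedy analysis of Nemhauser, Wolsey and Fisher [16]. The function $\mathrm f$ has curvature at most $c$, so the bound of Conforti and Cornuéjols [6] also applies. The closest recent work on rankings is that of Bienkowski et al. [5]. For general monotone submodular functions, they give an ordering with competitive ratio $1.373$ and a deterministic lower bound of $1.25$. In that generality, no algorithm can beat $1-1/\mathrm e$ by a constant with polynomially many value queries [15].

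For a fixed budget, Ageev and Sviridenko [1] obtain $3/4$ for Max $k$-Vertex Cover by pipage rounding. Their argument extends directly to the constant $1-c/4$ for Equation (2). Our contribution is to reach this constant at all budgets with one ranking, in near-linear time. Feige and Langberg [10] pass $3/4$ by semidefinite programming. Manurangsi [14] obtains $0.92$ from the algorithm of Raghavendra and Tan [18], and Austrin and Stanković [3] prove Unique Games hardness at about $0.929$.

Several of our tools have precedents. Ordering by independent thresholds is known as $\alpha$-point rounding, and Bansal et al. [4] use it for Min Sum Vertex Cover, where the goal is one aggregate cost. Conditioning on the order statistics of the remaining items is familiar from priority sampling [8]. Comparing two solutions through a common price is a Lagrangian technique, as in [13]. The load equations are a form of matrix scaling [19], and related multiplicative updates compute high-entropy matchings in [2]. Lemma 3.1 is in the spirit of the monotone solution paths of diagonally dominant complementarity problems [17].

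*Remarks.* We do not improve the ratio for a single budget known in advance, where semidefinite programming remains better. Theorem 2.1 shows that this is a different task. Also, the guarantees of [5, 11] are deterministic. Ours holds in expectation for every budget, and with high probability for all large budgets simultaneously.

## 6 Conclusion

For every $w\ge2$, we have raised the all-budget guarantee of GenDeR from $1-1/\mathrm e$ to $1-\frac1{2w}-\varepsilon$ in expectation, for the same inputs and in near-linear time. The constant is optimal against the linear programming relaxation. Against the integer optimum, the best ratio of a random ranking lies between $1-\frac1{2w}$ and $1-\frac5{28w}$. We leave open the exact value, and whether an efficient deterministic algorithm can match Theorem 3.3.
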